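# CONTINUOUS APPROXIMATION OF ADAM ACROSS THE REGIME TRANSITION: DISCRETIZATION ERROR OF ORDER TWO THIRDS AND IMPLICIT DRAG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous approximations of Adam are usually justified with the stability constant $\varepsilon$ fixed and the learning rate $\eta$ tending to zero. They are then applied with $\varepsilon\le\eta^2$, along trajectories on which gradient coordinates vanish, where their error bounds give no information. We ask which order of accuracy survives, and show that it is exactly $2/3$. Let $\beta\le\alpha$ be the decay rates of the first and second moments. For a class of losses that includes all strongly convex $C^2$ functions, full-batch Adam stays within $O(\eta^{2/3}+(\alpha-\beta)\eta\log(1/\varepsilon))$ of its first-order flow, however often the gradient coordinates change sign. Both terms are sharp. The exponent $2/3$ is attained on a quadratic in four variables, where any more accurate approximation must be exponentially sensitive to its initial point. The cause is a drag that an oscillating coordinate exerts on the others.

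## 1 INTRODUCTION

Backward error analysis describes an optimizer by a differential equation with correction terms in powers of the learning rate. For Adam (Kingma & Ba, 2015), Ma et al. (2022) identified the leading flow and Cattaneo et al. (2024) found its first correction. Anonymous (2026) proposes corrections of arbitrary order. That work uses them to describe a *regime transition*, in which a gradient coordinate $g^i$ passes from $(g^i)^2\gg\varepsilon$, where Adam resembles sign descent, to $(g^i)^2\ll\varepsilon$, where it resembles the heavy-ball method.

The small parameter in these expansions is $\eta/\sqrt{(g^i)^2+\varepsilon}$. When $\varepsilon\le\eta^2$, it stops being small before the transition is reached. This is the usual situation, and the experiments of Anonymous (2026) include $\varepsilon=10^{-8}$ with $\eta=10^{-3}$. We therefore ask:

*How accurately can a continuous approximation follow Adam through the transition, with constants that do not depend on $\varepsilon$?*

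**Contributions**

- We prove a bound of order $\eta^{2/3}$, plus a term logarithmic in $\varepsilon$. It requires no lower bound on the gradient coordinates and no stability of the discrete iteration.
- We show that $2/3$ is attained on a quadratic, and that no correction which keeps the flow stable can improve it.
- We determine the worst-case error up to constants for all $0<\varepsilon\le\eta^2$.

**Organization.** Section 2 states the upper bound. Section 3 gives the lower bounds and the drag inequality behind them. Section 4 discusses limitations. The proofs are in Appendices A and B.

### 1.1 Related Works

**Continuous Approximations of Adam.** The guarantees cited above fix $\varepsilon$ or keep Adam's denominator away from zero. Central flows (Cohen et al., 2025) and rod flows (Regis & Chewi, 2026) model the oscillatory regime through formal averaging and are validated by experiment. We know of no earlier trajectory error rate for Adam that covers vanishing gradient coordinates when $\varepsilon\le\eta^2$.

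**Oscillations and Update Size.** Adam's stability threshold and two-cycles are studied by Bock & Weiß (2019), Cohen et al. (2022) and Fong & Yang (2026). Kyo (2026) finds experimentally that oscillations leak between modes and put a floor proportional to $\eta$ under the denominator. Our lower bounds rigorously establish an effect of this kind. Xie & Li (2024) bound Adam's average update for $\beta\le\alpha$ by telescoping logarithms. Proposition 1 refines their argument by retaining a variance term, whose role is familiar from Balles & Hennig (2018) and Orvieto & Gower (2025). Fernández-Hernández et al. (2026) study the cancellation of the leading lag at $\alpha=\beta$.

**Sensitivity of Discontinuous Flows.** Lipschitz dependence on accumulated perturbations is known for classes of polyhedral Skorokhod problems (Dupuis & Ishii, 1991; Krejčí & Vladimirov, 2001) and for piecewise constant subgradient flows (Sharifnassab et al., 2018). Lemmas 3 and 4 adapt the Lyapunov method of the Skorokhod literature, and we prove both in full.

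**Notations and Conventions.** We fix $0<\beta\le\alpha<1$ and write
$$\sigma(s)=\frac{s}{\sqrt{s^2+\varepsilon}},\qquad \tau=\frac{\alpha}{1-\alpha}-\frac{\beta}{1-\beta},\qquad U=\sqrt{\frac{1-\beta}{1-\alpha}}.$$
Scalar functions act coordinatewise, $|\cdot|$ is the Euclidean or operator norm, and $\log_+=\max\{\log,0\}$. Positive constants $c,C$ may depend on $\alpha,\beta$, the loss and the time horizon, but never on $\eta$ or $\varepsilon$. The threshold in "for small $\eta$" follows the same convention.

## 2 A CONTINUOUS APPROXIMATION THAT SURVIVES THE TRANSITION

For $\varepsilon>0$, $g_k=\nabla L(\theta_k)$ and $m_{-1}=v_{-1}=0$, Adam is
$$\begin{aligned}
m_k&=\beta m_{k-1}+(1-\beta)g_k,&\hat m_k&=m_k/(1-\beta^{k+1}),\\
v_k&=\alpha v_{k-1}+(1-\alpha)g_k^2,&\hat v_k&=v_k/(1-\alpha^{k+1}),\\
u_k&=\hat m_k/\sqrt{\hat v_k+\varepsilon},&\theta_{k+1}&=\theta_k-\eta u_k.
\end{aligned}\tag{1}$$
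Every coordinate of $u_k$ is at most $U$ in absolute value (Appendix A.1). The first-order flow and its discretization error up to time $T$ are
$$\dot\theta=-\sigma(\nabla L(\theta)),\quad\theta(0)=\theta_0,\qquad \mathcal E(L,\theta_0)=\max_{k\eta\le T}|\theta_k-\theta(k\eta)|.\tag{2}$$

Fix a reference loss $L_0\in C^2(\mathbb R^d)$ and a compact set $K$.

**Assumption 1.** At each $p\in K$, the principal submatrix of $\nabla^2L_0(p)$ indexed by $Z(p)=\{i:\partial_iL_0(p)=0\}$ is positive definite or empty.

This holds for every strongly convex loss and also allows nonconvex ones. Let $B$ be a closed ball containing all points within distance $\sqrt d\,UT+1$ of $K$. Let $\mathcal N_\kappa$ be the set of $C^2$ losses whose gradient and Hessian are within $\kappa$ of those of $L_0$ on $B$.

**Intuition.** Choose a width $r\gg\eta$. Where $|g^i|\ge r$, the first correction to Adam's velocity telescopes, and the remainder is $O(\eta^2/r^2)$. Where $|g^i|<r$, we use only a limit on Adam's average speed. Together these show that Adam follows (2) with its gradient shifted by $O(r)$. The resulting error is $r+\eta^2/r^2$, which is smallest at $r\asymp\eta^{2/3}$.

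**Theorem 1 (Discretization Error Across the Transition).** *Under Assumption 1 there are $\kappa_0,C>0$ with the following property. For small $\eta$, all $\varepsilon>0$, all $L\in\mathcal N_{\kappa_0}$ and all $\theta_0$ whose flow (2) stays in $K$ on $[0,T]$,*
$$\mathcal E(L,\theta_0)\le C\big(\eta^{2/3}+\tau\eta\log_+(1/\varepsilon)\big).$$

The first term dominates whenever $\varepsilon\ge\exp(-\eta^{-1/3})$. The theorem also gives a rate for the comparison of Adam with sign gradient flow.

**Corollary 1.1 (Sign Gradient Flow).** *In the setting of Theorem 1, let $\varepsilon\le1$. Every solution of $\dot\vartheta\in-\operatorname{Sign}(\nabla L(\vartheta))$ with $\vartheta(0)=\theta_0$, where $\operatorname{Sign}(0)=[-1,1]$, satisfies*
$$\max_{k\eta\le T}|\theta_k-\vartheta(k\eta)|\le C\big((\eta^2+\varepsilon)^{1/3}+\tau\eta\log(1/\varepsilon)\big).$$

Table 1 combines Theorem 1 with the lower bounds that follow.

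**Table 1:** Worst-case error of the flow (2), in the sense of Theorem 3.

| Stability constant | $\beta=\alpha$ | $\beta<\alpha$ |
|---|---|---|
| $\exp(-\eta^{-1/3})\le\varepsilon\le\eta^2$ | $\Theta(\eta^{2/3})$ | $\Theta(\eta^{2/3})$ |
| $\varepsilon<\exp(-\eta^{-1/3})$ | $\Theta(\eta^{2/3})$ | $\Theta(\min\{1,\eta\log(1/\varepsilon)\})$ |

## 3 OPTIMALITY OF THE ORDER AND IMPLICIT DRAG

### 3.1 Discretization Errors on a Quadratic

Take $T=1$, $N=\lfloor1/\eta\rfloor$, $K=[-4,4]^4$ and the strongly convex loss
$$L_0(x,y_1,y_2,z)=\tfrac12\big[(x+y_1-y_2)^2+(y_1-z)^2+(y_2-z)^2+z^2\big].\tag{3}$$
We start at $p(x_0)=(x_0,\,2+\eta^{2/3},\,2+\eta^{2/3},\,2)$. The coordinate $z$ descends at nearly unit speed, and $y_1,y_2$ follow it. The coordinate $x$ lies in the transition region. Its heavy-ball stability threshold is $\varepsilon=\omega_*\eta^2$, where $\sqrt{\omega_*}=\frac{1-\beta}{2(1+\beta)}$.

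**Theorem 2 (The Exponent Is Attained).** *Fix $\omega<\omega_*$ sufficiently close to $\omega_*$, and let $\varepsilon=\omega\eta^2$. There are $c,C>0$ such that, for small $\eta$:*

- *$\mathcal E(L_0,p(0))\le C\eta\log(1/\eta)$.*
- *If $\theta_0=p(x_0)$ with $e^{-c/\eta}\le x_0\le\eta^2$, then $|\theta_N-\theta(N\eta)|\ge c\eta^{2/3}$.*

Both (1) and (2) are unchanged by $(L,\varepsilon)\mapsto(\lambda L,\lambda^2\varepsilon)$. Hence, for every $\varepsilon\le\omega\eta^2$, these conclusions hold for a quadratic $\lambda L_0$ with $0<\lambda\le1$.

**Corollary 2.1 (Order Barrier).** *In the setting of Theorem 2, let $\mathcal P$ be any map that predicts $\theta_N$ from $\theta_0$. It may depend on $\eta$, $\varepsilon$ and the loss. If its Lipschitz constant is at most $e^{c/(2\eta)}$, then $|\mathcal P(\theta_0)-\theta_N|\ge(c/3)\eta^{2/3}$ at one of $p(0)$ and $p(e^{-c/\eta})$.*

The flow (2) for (3) is nonexpansive in the Hessian norm. Thus correction terms of any order, segmented or not, either leave an error of order at least $\eta^{2/3}$ or make this flow exponentially unstable.

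The next result treats all $\varepsilon\le\eta^2$ without rescaling the loss.

**Theorem 3 (Exact Worst-Case Error).** *For the loss (3), fix $0<\kappa\le\kappa_0$. For small $\eta$ and all $0<\varepsilon\le\eta^2$,*
$$\sup_{L\in\mathcal N_\kappa,\ \theta_0\in[-3,3]^4}\mathcal E(L,\theta_0)\ \asymp\ \eta^{2/3}+\tau\min\{1,\eta\log(1/\varepsilon)\},$$
*with constants depending only on $\alpha,\beta,\kappa$.*

Within the range $\beta\le\alpha$, this error tends to zero uniformly in $\varepsilon$ exactly when $\alpha=\beta$.

### 3.2 Implicit Drag of Adam

Consider one coordinate. Put $V_k=v_k+\varepsilon$, and let $\tilde u_k=m_k/\sqrt{V_k}$ be the update without bias correction. Define $\bar V_k=\beta\bar V_{k-1}+(1-\beta)V_k$, with $\bar V_{-1}=\varepsilon$ and $g_{-1}=0$.

**Proposition 1 (Drag Inequality).** *For every real sequence $(g_k)$,*
$$|\tilde u_k|\le1-\frac{\varepsilon+\beta(1-\beta)^2(g_k-g_{k-1})^2}{2V_k}+\frac\tau2\log\frac{\bar V_k}{\bar V_{k-1}}.\tag{4}$$

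The last term telescopes. Up to that boundary term, Adam travels no faster than sign descent, and squared gradient increments enter the bound just as $\varepsilon$ does. In (3), an oscillation of $x$ shakes the gradients of $y_1,y_2$ by order $\eta$. Their lag $w$ behind $z$ then acquires an extra growth rate of order $\eta^2/w^2$, which explains the exponent.

**Remark.** The drag has the same order in $\eta$ as the third-order correction in Table 1 of Anonymous (2026). That formula cannot be correct as printed. For $L=\theta^2/2$, $\alpha=\beta$ and $\varepsilon\to0$, it gives the speed $1+c\eta^2/\theta^2$ with $c>0$, whereas Adam's speed is at most $U=1$. Our proofs do not use it.

## 4 DISCUSSION

High-order accuracy at fixed $\varepsilon$ does not carry over to the regime transition, where the best stable order is $2/3$. Corollary 2.1 leaves room for models that reproduce Adam's instability through a separate amplitude variable, as rod flows do.

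Our results concern full-batch Adam with $\varepsilon$ inside the square root. The constants can grow quickly with the dimension and as $\alpha\to1$, and Assumption 1 excludes manifolds of minima. The lower bounds are worst-case statements: the initial points depend on $\eta$, as do the perturbed losses in Theorem 3. We do not determine the order for a generic fixed loss and initial point, or for $\beta>\alpha$.

## REFERENCES

Anonymous. Continuous approximation for gradient-based optimization: Arbitrary-order discretization error and implicit bias. Submission to ICLR 2027, 2026.

L. Balles and P. Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. *ICML*, 2018.

S. Bock and M. Weiß. Non-convergence and limit cycles in the Adam optimizer. *ICANN*, 2019.

M. D. Cattaneo, J. M. Klusowski, and B. Shigida. On the implicit bias of Adam. *ICML*, 2024.

J. M. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.

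J. M. Cohen et al. Understanding optimization in deep learning with central flows. *ICLR*, 2025.

P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 35, 1991.

A. Fernández-Hernández et al. Why $\beta_1=\beta_2$ is dynamically special in Adam. arXiv:2601.21739, 2026.

Y. Fong and H. Yang. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

P. Krejčí and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. *Z. Anal. Anwend.*, 20(4):817–844, 2001.

L. Kyo. A self-generated floor on Adam's $\varepsilon$: Evidence from power-law matrix sensing. arXiv:2611.01868, 2026.

C. Ma, L. Wu, and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. *MSML*, 2022.

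A. Orvieto and R. M. Gower. In search of Adam's secret sauce. arXiv:2505.21829, 2025.

E. Regis and S. Chewi. Unifying central flow, rod flow, and the edge coupling. arXiv:2611.08358, 2026.

A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. arXiv:1807.08139, 2018.

S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454, 2024.

# APPENDIX

## A PROOFS OF THE UPPER BOUNDS

### A.1 Preliminaries

Here (1) is driven by an arbitrary real sequence, extended by $g_k=0$ for $k<0$. The quantities $\hat m_k$ and $\hat v_k$ are weighted averages of $g_{k-j}$ and $g_{k-j}^2$. Each weight in the first is at most $U^2$ times the corresponding weight in the second. Jensen's inequality therefore gives $|u_k|\le U$.

*Proof of Proposition 1.* Let $b_j=(1-\beta)\beta^j$. Then
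$$\sum_jb_jg_{k-j}^2-m_k^2=\sum_{j<l}b_jb_l(g_{k-j}-g_{k-l})^2\ge\beta(1-\beta)^2(g_k-g_{k-1})^2.$$
Averaging the identity $g_k^2+\varepsilon=(V_k-\alpha V_{k-1})/(1-\alpha)$ gives
$$\varepsilon+\sum_jb_jg_{k-j}^2=\frac{\bar V_k-\alpha\bar V_{k-1}}{1-\alpha}=V_k+\tau(1-\beta)(V_k-\bar V_{k-1}).$$
For $y=V_k/\bar V_{k-1}$, concavity gives
$$(1-\beta)(1-1/y)\le(1-\beta)\log y\le\log(\beta+(1-\beta)y)=\log(\bar V_k/\bar V_{k-1}).$$
Divide the first two displays by $V_k$, combine all three, and use $|\tilde u_k|\le(1+\tilde u_k^2)/2$. ∎

In the next two lemmas, $|g_k|\le G$ for $k\le n$, and $|g_k-g_{k-1}|\le\delta\le1/2$ for $1\le k\le n$. Constants depend only on $\alpha,\beta,G$. The width $r$ satisfies $C\delta\le r\le1$ for a sufficiently large $C$. Put
$$R_k=\sqrt{g_k^2+\varepsilon},\qquad F(s)=\operatorname{arsinh}(s/\sqrt\varepsilon),\qquad\phi=\tau F-\tfrac{\alpha}{1-\alpha}\sigma.$$
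Note that $|\phi'(s)|\le C/\sqrt{s^2+\varepsilon}$.

**Lemma 1 (Local Expansion).** *There are $k_0\le C\log(1/\delta)$ and a sequence $\Phi_k$ such that:*

(a) *For all $k$, $|u_k-\sigma(g_k)|\le C\delta/R_k$.*

(b) *For $k\ge k_0$, we have $|u_k-\tilde u_k|\le\delta^2$ and $m_k=g_k+O(\delta)$. Both $\sqrt{V_k}$ and $\sqrt{\bar V_k}$ equal $R_k+O(\delta)$.*

(c) *If $k\ge k_0$ and $R_k\ge r$, then $\Phi_k=\phi(g_k)+O(\delta/r)$ and*
$$u_k=\sigma(g_k)+\Phi_k-\Phi_{k-1}+O(\delta^2/r^2).$$

*Proof.* All the averages involved have weights $c_j\le(j+1)\alpha^j$ that sum to one. For the bias-corrected averages, $\sum_jc_j(g_{k-j}-g_k)^2\le C\delta^2$. For the others, the terms $j>k$ add at most $C(k+1)\alpha^k$, so the same bound holds for $k\ge k_0$. By the triangle inequality in weighted $\ell^2$, each mean is $g_k+O(\delta)$ and each square root is $R_k+O(\delta)$. Together with $|u_k|\le U$, this proves (a). The ratio between the uncorrected and corrected updates lies between $1-\beta^{k+1}$ and $(1-\alpha^{k+1})^{-1/2}$, which completes (b).

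For (c), let $m'_k=\sum_j(1-\alpha)\alpha^jg_{k-j}$. Then $V_k=R_k^2+2g_k(m'_k-g_k)+O(\delta^2)$. Taylor expansion gives
$$\tilde u_k=\sigma(g_k)-\frac{g_k-m_k}{R_k}+\frac{g_k^2(g_k-m'_k)}{R_k^3}+O(\delta^2/r^2).$$
We have $g_k-m_k=\frac\beta{1-\beta}(m_k-m_{k-1})$, and likewise for $m'$ with $\alpha$. At $g_k$, the derivatives of $F$ and $F-\sigma$ are $1/R_k$ and $g_k^2/R_k^3$. Their second derivatives are $O(r^{-2})$ within distance $O(\delta)$ of $g_k$. Thus (c) holds with
$$\Phi_k=\tfrac\alpha{1-\alpha}(F-\sigma)(m'_k)-\tfrac\beta{1-\beta}F(m_k).\qquad∎$$

**Lemma 2 (Representation by Shifted Gradients).** *There are $\zeta_k\in[-4r,4r]$ such that, for all $l\le n$,*
$$\Big|\sum_{k<l}\big(u_k-\sigma(g_k+\zeta_k)\big)\Big|\le\Gamma:=C\big(\log(1/\delta)+\tau\log_+(1/\varepsilon)+n\delta^2/r^2\big).$$

*Proof.* We first construct $\Psi_k$, for $k\ge k_0$, with $|\Psi_k|\le C(1+\tau\log_+(1/\varepsilon))$ and
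$$u_k\le\sigma(g_k+4r)+\Psi_k-\Psi_{k-1}+C\delta^2/r^2\qquad(k>k_0).\tag{5}$$
If $\sqrt\varepsilon\ge r$, take $\Psi=\Phi$. Otherwise set
$$\Psi_k=\begin{cases}\Phi_k-\phi(-r),&g_k<-r,\\[2pt] \frac\tau2\log\big(\bar V_k/(r^2+\varepsilon)\big),&g_k\ge-r.\end{cases}$$
The bound on $|\Psi_k|$ follows from Lemma 1(c) and $\varepsilon\le\bar V_k\le G^2+\varepsilon$. There are three cases for (5).

1. If $g_{k-1},g_k<-r$, use Lemma 1(c).
2. If $g_{k-1},g_k\ge-r$, then $\sqrt{V_k}\le|g_k|+2r\le s:=g_k+4r$. Hence $1-\varepsilon/(2V_k)\le1-\varepsilon/(2s^2)\le\sigma(s)$, and (4) applies.
3. Otherwise both values are within $\delta$ of $-r$. Then $u_k<0$, $\sigma(g_k+4r)\ge1/2$, and $\Psi_{k-1},\Psi_k=O(\delta/r)$, so (5) holds.

Summing (5) gives $\sum_{k\in I}(u_k-\sigma(g_k+4r))\le\Gamma$ for every interval $I$, since the indices up to $k_0$ contribute $O(\log(1/\delta))$. By symmetry, $\sum_{k\in I}(\sigma(g_k-4r)-u_k)\le\Gamma$.

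Now put $E_0=0$. Let $s_k$ be the point of $[\sigma(g_k-4r),\sigma(g_k+4r)]$ nearest to $E_k+u_k$, and set $E_{k+1}=E_k+u_k-s_k$. If $E_l>0$, let $j<l$ be the last index with $E_j\le0$. Then $s_k$ is the right endpoint for $j\le k<l$, so $E_l\le\Gamma$. Similarly $E_l\ge-\Gamma$. Define $\zeta_k$ by $s_k=\sigma(g_k+\zeta_k)$. ∎

### A.2 Propagation of Errors

The Lipschitz constant of $\sigma$ is $\varepsilon^{-1/2}$. The following Lyapunov function lets us use its monotonicity instead.

**Lemma 3 (Lyapunov Function).** *Let $H$ be a positive definite $n\times n$ matrix. There are $c_H>0$ and finitely many quadratic forms $q_I$ whose maximum $q$ satisfies $y^\top Hy\le q(y)\le2y^\top Hy$ and has the following property. If $q_I(y)=q(y)$ and $\partial_iq_I(y)\ne0$, then*
$$\operatorname{sign}(\partial_iq_I(y))\,(Hy)_i\ge c_H|y|.$$

*Proof.* Write $\|y\|^2=y^\top Hy$, and let $\lambda_-,\lambda_+$ be the smallest and largest eigenvalues of $H$. For $I\subseteq\{1,\dots,n\}$, let $\Pi_I$ be the $H$-orthogonal projection with kernel $\operatorname{span}\{e_i:i\in I\}$. Set $\nu=\lambda_-/(16\lambda_+)$, $t_0=0$, and $t_j=\nu^{n-j}$ for $1\le j\le n$. Define
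$$q_I(y)=(1+t_{|I|})\|\Pi_Iy\|^2.$$
The bounds on $q$ are immediate. The derivative $\partial_iq_I(y)$ is a positive multiple of $(H\Pi_Iy)_i$, which vanishes for $i\in I$.

Suppose $I$ attains the maximum, $j=|I|$ and $i\notin I$. The $i$th entry of $\Pi_Ie_i$ is one, so $\|\Pi_Ie_i\|^2\ge\lambda_-$. From $q_I\ge q_{I\cup\{i\}}$ we obtain
$$(H\Pi_Iy)_i^2=\|\Pi_Ie_i\|^2\big(\|\Pi_Iy\|^2-\|\Pi_{I\cup\{i\}}y\|^2\big)\ge\tfrac14\lambda_-t_{j+1}\|\Pi_Iy\|^2.$$
From $q_I\ge q_\emptyset$ we obtain $\|y-\Pi_Iy\|^2\le t_j\|\Pi_Iy\|^2$, and hence
$$(Hy-H\Pi_Iy)_i^2\le\tfrac1{16}\lambda_-t_{j+1}\|\Pi_Iy\|^2.$$
So $(Hy)_i$ has the sign of $(H\Pi_Iy)_i$ and at least half its size. Since $\|\Pi_Iy\|^2\ge\|y\|^2/2$, the claim follows. ∎

**Lemma 4 (Stability Uniform in $\varepsilon$).** *Under Assumption 1 there is $\kappa_0>0$ such that the following holds for $L\in\mathcal N_{\kappa_0}$ and all $r>0$. Let the flow $\theta(t)$ stay in $K$ on $[0,T']$, where $T'\le T$. Let $\vartheta$ be a Lipschitz curve with*
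$$\dot\vartheta=-\sigma(\nabla L(\vartheta)+\zeta(t))\ \text{a.e.},\qquad|\zeta(t)|\le r,\qquad|\vartheta(0)-\theta(0)|\le r.$$
*Then $|\vartheta-\theta|\le Cr$ on $[0,T']$.*

*Proof.* Write $h=\vartheta-\theta$ and $\Delta=\nabla L(\vartheta)+\zeta-\nabla L(\theta)$. By monotonicity, $\dot h_i$ has the sign of $-\Delta_i$. Since $|h|\le r+2\sqrt d\,T$, it suffices to treat small $r$.

Fix $p\in K$ and $Z=Z(p)$. Apply Lemma 3 to $H=\nabla^2L_0(p)_{ZZ}$, and put
$$Q(h)=\max\Big\{q(h_Z),\ M^2\max_{i\notin Z}h_i^2\Big\},$$
omitting empty terms. When $Q(h)=q(h_Z)$, we have $|h_{Z^c}|\le C|h_Z|/M$. We can therefore choose $M$ large, and $\rho_p,\kappa_p$ small, so that two properties hold whenever $L\in\mathcal N_{\kappa_p}$ and both curves lie in the ball of radius $2\rho_p$ about $p$:

1. For $i\notin Z$, $|\partial_iL|\ge c$ on this ball.
2. If $Q(h)=q(h_Z)$, then $|\Delta_Z-Hh_Z|\le c_H|h_Z|/2+r$.

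At almost every time, $\frac{d}{dt}Q(h)$ is the derivative of a piece that attains the maximum. If this piece is $q_I$ and $|h_Z|>2r/c_H$, then Lemma 3 and property 2 give $\partial_iq_I\,\dot h_i\le0$ for every $i\in Z$. If it is $M^2h_i^2$, then property 1 and $\sigma'(s)\le1/|s|$ give $|\dot h_i|\le C(|h|+r)$. Thus $\dot Q\le CQ$ whenever $Q\ge Cr^2$. By Grönwall's inequality,
$$|h(t)|\le C_p(|h(t_0)|+r)\tag{6}$$
as long as both curves remain in the ball from time $t_0$ onward.

Cover $K$ by finitely many balls of radius $\rho_p$. Let $\rho$ and $\kappa_0$ be the least of the corresponding $\rho_p$ and $\kappa_p$. Split $[0,T']$ into a bounded number of intervals of length at most $\rho/(2\sqrt d)$. If $|h|\le\rho/2$ at the start of an interval, both curves stay in one doubled ball throughout it. For small $r$, we can therefore apply (6) to the intervals in turn. ∎

We also need a discrete form. Suppose $r\ge\eta$, $|\zeta_j|\le r$, and
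$$\eta\Big|\sum_{j<k}\big(u_j-\sigma(g_j+\zeta_j)\big)\Big|\le r\qquad(k\eta\le T).\tag{7}$$
Let $\vartheta$ start at $\theta_0$ and have slope $-\sigma(g_j+\zeta_j)$ on $[j\eta,(j+1)\eta]$. On this interval it is within $Cr$ of $\theta_j$, and both lie in $B$. Lemma 4 applies with $Cr$ in place of $r$. Hence (7) implies $\mathcal E(L,\theta_0)\le Cr$.

### A.3 Proof of Theorem 1 and Corollary 1.1

The iterates stay in $B$, so their gradients are bounded and have increments at most $\delta=C\eta$. Apply Lemma 2 to each coordinate with width $\eta^{2/3}$ and $n=\lfloor T/\eta\rfloor$. Then (7) holds with $r=C(\eta^{2/3}+\tau\eta\log_+(1/\varepsilon))$. This proves the theorem.

For the corollary, put $r=\varepsilon^{1/3}$. Let $\zeta_i(t)$ be $\sigma^{-1}(-\dot\vartheta_i)$ clipped to $[-r,r]$, where $\sigma^{-1}(\pm1)=\pm\infty$. Then
$$|\dot\vartheta_i+\sigma(\partial_iL(\vartheta)+\zeta_i)|\le1-\sigma(r)\le r/2.$$
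So the curve $\theta_0-\int_0^t\sigma(\nabla L(\vartheta)+\zeta)$ is within $Cr$ of $\vartheta$. By Lemma 4 it is also within $Cr$ of the flow (2). Now apply Theorem 1. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 From Oscillation to Discretization Error

For the loss (3), put $w_i=y_i-z$. The gradients are
$$g^x=x+w_1-w_2,\quad g^{y_1}=w_1+g^x,\quad g^{y_2}=w_2-g^x,\quad g^z=z-w_1-w_2.$$
Write $X=g^x/\eta$, $W_i=w_i/\eta$, $Y_i=g^{y_i}/\eta$ and $S=\eta^{-1/3}$. Then
$$W_{i,k+1}=W_{i,k}+u^z_k-u^{y_i}_k,\qquad X_{k+1}=X_k-u^x_k+f_k,\qquad f_k=u^{y_2}_k-u^{y_1}_k.\tag{8}$$

**Lemma 5 (Accumulated Drag).** *Let $\varepsilon=\omega\eta^2$ with $0<\omega\le1$, and let $|x_0|\le\eta$. Run Adam on $L_0$ from $p(x_0)$, adding arbitrary terms $\eta\xi_k$ with $|\xi_k|\le1$ to the $x$-gradient. Put $D=\eta\sum_{k<N}(u^x_k)^2$. For small $\eta$ and all $k\le N$,*
$$|X_k|\le C,\qquad S/2\le W_{i,k}\le CS,\qquad u^{y_i}_k=1+O(1/S),\qquad u_k^z=1+O(\eta).\tag{9}$$
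*Moreover, the flow of $L_0$ satisfies*
$$|\theta_N-\theta(N\eta)|\ge c\eta^{2/3}\big(D-CS^{-1}\log S\big).$$

*Proof.* Lemma 1 applies to all four input sequences with $\delta=C\eta$, so $k_0=O(\log S)$.

*Bounds on Adam.* Fix a large constant $C_1$. Suppose that $|X_j|\le C_1$, $W_{i,j}\ge S/2$ and $g^z_j\ge1/2$ for all $j\le k<N$. Then $Y_{i,j}\ge S/3$, and Lemma 1(a) gives the update estimates in (9).

By (8), $W_{i,k+1}=S+\sum_{j\le k}(1-u^{y_i}_j)+O(1)$. The values of $g^{y_i}_j$ lie in $[\eta S/3,C]$, so $\log\bar V_j$ and $\Phi_j$ vary by $O(\log S)$ for $j\ge k_0$. Summing (4) gives $W_{i,k+1}\ge S-C\log S$. Summing Lemma 1(c) with $r=\eta S/3$ gives
$$W_{i,k+1}\le S+C\log S+CN/S^2\le CS.$$
It follows that $g^z_{k+1}\ge1-C\eta^{2/3}$.

If $|X_k|\ge C_1/2$, Lemma 1(a) gives $|u^x_k-\operatorname{sign}X_k|\le1/2$, so $|X_{k+1}|\le|X_k|$. Otherwise $|X_{k+1}|\le C_1/2+U+1\le C_1$. This closes the induction and proves (9).

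*The lag of Adam.* Let $V,\bar V$ refer to the coordinate $y_1$. For $k>k_0$, set
$$\widetilde W_k=W_{1,k}+\tfrac\tau2\log(\bar V_{k-1}/\eta^2)=W_{1,k}+O(\log S).$$
With $b=\beta(1-\beta)^2$, (4) and (8) give
$$\widetilde W_{k+1}-\widetilde W_k\ge\frac{\omega+b(Y_{1,k}-Y_{1,k-1})^2}{2V_k/\eta^2}-C\eta.$$
Here $\sqrt{V_k}/\eta=\widetilde W_k+O(\log S)$ and $Y_{1,k}-Y_{1,k-1}=-u^x_{k-1}+O(1/S)$. By convexity of the cube on $[0,\infty)$,
$$\widetilde W_{k+1}^3-\widetilde W_k^3\ge\tfrac32\big(\omega+b(u^x_{k-1})^2\big)-CS^{-1}\log S.$$
Summing over $k_0<k<N$ yields
$$(W_{1,N}/S)^3\ge1+\tfrac32\omega+\tfrac32bD-CS^{-1}\log S.\tag{10}$$

*The lag of the flow.* On $[0,1]$ we have $z\ge1$. As long as $|g^x|\le2\eta$ and $\eta^{2/3}/2\le w_i\le2\eta^{2/3}$,
$$\dot g^x=-\sigma(g^x)+O(\eta^{2/3}),\qquad-C\eta^2\le\dot w_i\le\frac{\varepsilon}{2(w_i-2\eta)^2}.$$
Since $\sigma(\eta)\ge1/\sqrt2$, these imply $|g^x|\le\eta$, $w_i\ge\eta^{2/3}-C\eta^2$ and
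$$(w_i(t)/\eta^{2/3})^3\le1+\tfrac32\omega+C/S.\tag{11}$$
The assumed bounds therefore persist up to time one. Subtract (11) at $t=N\eta$ from (10). Both quantities being cubed lie in $[0,C]$, so the claimed lower bound follows. ∎

### B.2 Proof of Theorem 2 and Corollary 2.1

**The run with $x_0=0$.** By symmetry, $y_1=y_2$ and $x=g^x=u^x=0$ at every step. By (8) and (9), $g^{y_i}\ge\eta S/2$ has increments $O(\eta/S)$, so the remainder in Lemma 1(c) is $O(S^{-4})$. For $z$ it is $O(\eta^2)$. The initial steps and the telescoped terms contribute $O(\log(1/\eta))$. Hence (7) holds with $\zeta=0$ and $r=C\eta\log(1/\eta)$.

**The run with $x_0>0$.** By Lemma 5, it suffices to bound $D$ below by a positive constant. Put $A=\sqrt{\omega_*-\omega}$, which is small and fixed. Below, constants are independent of $A$ unless stated otherwise, and $o(1)$ refers to $\eta\to0$.

Let $m_k,\hat v_k$ now denote the moments of the scaled sequence $X_k$. Define
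$$M_k=\frac{1+\beta}{(1-\beta)^2}(-1)^km_k,\qquad P_k=M_k-\beta M_{k-1},$$
with both zero for $k<0$. Then $P_0=\frac{1+\beta}{1-\beta}X_0$, and
$$M_k=\sum_{j\ge0}\beta^jP_{k-j},\qquad(-1)^kX_k=\frac{1-\beta}{1+\beta}(M_k+\beta M_{k-1}).\tag{12}$$
Thus $(-1)^kX_k$ is an average of $P_k,P_{k-1},\dots$ with geometrically decaying weights. Substituting (12) into (8) gives
$$P_{k+1}=P_k+\mu_kM_k+O(|f_k|),\qquad\mu_k=2(1+\beta)\left[\frac{\sqrt{\omega_*}}{(1-\beta^{k+1})\sqrt{\omega+\hat v_k}}-1\right].\tag{13}$$
Whenever $\hat v_k\le4A^2$, we can write
$$\mu_k=c_k(A^2-\hat v_k)+\mu'_k,\qquad c\le c_k\le C,\quad0\le\mu'_k\le C\beta^k.\tag{14}$$

*The oscillation grows.* Let $k_1$ be the first index with $P_k\ge A/2$, or $N$ if there is no earlier one. We show by induction that, up to $k_1$, $P_k$ increases and $|W_{1,k}-W_{2,k}|\le P_k$.

Suppose this holds up to some $k<k_1$. By (12), $|X_j|\le P_k$ for $j\le k$. Therefore
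$$\hat v_k\le A^2/4,\qquad P_k\le M_k\le P_k/(1-\beta),\qquad|Y_{1,j}-Y_{2,j}|\le3P_k.$$
The scaled numerators of $u^{y_1}_k$ and $u^{y_2}_k$ then differ by at most $3P_k$. So do their denominators, which are at least $S/3$. Hence $|f_k|\le CP_k/S$. For small $\eta$, (13) and (14) give
$$|f_k|\le cA^2P_k\le P_{k+1}-P_k\le CP_k.$$
Since $f_k$ is the increment of $W_1-W_2$, this closes the induction.

The upper growth bound and $X_0\le\eta$ imply $k_1\to\infty$. The lower growth bound gives $k_1\le N/2$ whenever $x_0\ge e^{-c_A/\eta}$, for a small $c_A>0$ depending on $A$.

*The oscillation persists.* We claim that $A/4\le P_k\le2A$ for $k_1\le k\le N$. If $0\le P_j\le2A$ for all $j\le k$, then (9) and (12)–(14) give
$$|P_{j+1}-P_j|\le CA^3+CA\beta^j+C/S\qquad(j\le k).\tag{15}$$
In particular, $P_{k_1}\le A$.

Suppose the claim holds up to $k\ge k_1$. By (15), $|P_{k-j}-P_k|\le j(CA^3+o(1))$ for $j\le k_1/2$. Older terms have total weight $o(1)$ in the averages defining $X_k$ and $\hat v_k$. Hence
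$$\sqrt{\hat v_k}=P_k+O(A^3)+o(1).$$
Also $M_k\ge A/4$ and $\mu'_k,f_k=o(1)$. Consequently:

- If $P_k\le A/2$, then $P_{k+1}-P_k\ge cA^3-o(1)>0$.
- If $P_k\ge3A/2$, then $P_{k+1}-P_k\le-cA^3+o(1)<0$.

By (15), the step has size at most $A/4$, which proves the claim.

It follows that $|u^x_k|\ge cM_k\ge cA$ for $N/2\le k\le N$. Thus $D\ge cA^2$, and Theorem 2 is proved.

**The corollary.** By Lemma 4, the flows from $p(0)$ and $p(e^{-c/\eta})$ differ by $O(e^{-c/\eta})$. By Theorem 2, the two values of $\theta_N$ therefore differ by at least $(c-o(1))\eta^{2/3}$. The two predictions differ by at most $e^{-c/(2\eta)}$, so the triangle inequality gives the result. ∎

### B.3 Proof of Theorem 3

The upper bound follows from Theorem 1 and the trivial bound $\mathcal E\le C$.

For the lower bounds, we realize gradient perturbations by changing the loss. Suppose a run on a loss $L_1$ receives the gradients $\nabla L_1(\theta_k)+\eta\xi_k$, where $\xi_k\in\mathbb R^4$ and $|\xi_k|\le s$. Suppose also that its iterates are pairwise at least $\eta/2$ apart. Choose a smooth function $\chi$, equal to one near the origin and supported in the ball of radius $1/5$. The run is then an exact Adam run on
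$$L(\theta)=L_1(\theta)+\eta\sum_k\xi_k\cdot(\theta-\theta_k)\,\chi\Big(\frac{\theta-\theta_k}\eta\Big).\tag{16}$$
The supports are disjoint, so $|\nabla L-\nabla L_1|\le Cs\eta$ and $|\nabla^2L-\nabla^2L_1|\le Cs$.

**The term $\eta^{2/3}$.** In Lemma 5, take $x_0=0$ and choose $\xi_k=\pm s$ so that $|X_k+\xi_k|\ge s$. The scaled first moments satisfy $|m_k|+|m_{k-1}|\ge(1-\beta)s$, and the scaled denominators are bounded by (9). Hence $D\ge cs^2$.

The $z$-coordinates separate the iterates. For a small fixed $s$, (16) with $L_1=L_0$ therefore defines a loss $L\in\mathcal N_\kappa$. Its flow is within $C\eta$ of the flow of $L_0$, by Lemma 4. Lemma 5 now gives $\mathcal E(L,p(0))\ge c\eta^{2/3}$.

**The logarithmic term.** We may assume $\tau>0$ and $\log(1/\varepsilon)\ge\eta^{-1/3}$, since otherwise the first term dominates. Fix a small $\lambda>0$, and feed (1) the sequence $\gamma_k=\lambda^{-1}\sqrt\varepsilon\,e^{\lambda k}$. Summing the geometric series gives
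$$u_k=1+\nu+O\big(\lambda(k+1)\alpha^k+\lambda^2e^{-2\lambda k}\big),$$
where
$$1+\nu=\frac{1-\beta}{1-\beta e^{-\lambda}}\sqrt{\frac{1-\alpha e^{-2\lambda}}{1-\alpha}}=1+\tau\lambda+O(\lambda^2).$$
Thus $\nu>0$ and $\sum_k|u_k-1-\nu|\le C\lambda$, with $C$ independent of $\lambda$.

Let $L_1$ be (3) with $y_i-z$ replaced by $y_i-(1+\nu)z$. Start at $(0,2+2\nu,2+2\nu,2)$. Feed $y_1,y_2$ the sequence $\gamma_k$, and feed $x,z$ their true gradients, for
$$n=\Big\lfloor\min\big\{\lambda/\eta,\ \lambda^{-1}\log(\lambda^2\eta/\sqrt\varepsilon)\big\}\Big\rfloor$$
steps. Then $x=0$ and $y_1=y_2$ throughout. Every coordinate moves by at most $U\lambda$, so $g^z\ge1$ and $u^z_k=1+O(\eta)$. Consequently, for $k\le n$,
$$|\partial_{y_i}L_1(\theta_k)|=|y_{i,k}-(1+\nu)z_k|\le C\lambda\eta,\qquad\gamma_k\le\lambda\eta.$$
So (16) applies with $s=C\lambda$, and gives $L\in\mathcal N_\kappa$ when $\lambda$ is small.

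In these $n$ steps, Adam moves $y_1$ by at least $(1+\nu)n\eta-C\eta$. The flow moves it by at most $n\eta$. Since $n\ge c\min\{1/\eta,\log(1/\varepsilon)\}\to\infty$, we conclude that
$$\mathcal E(L,\theta_0)\ge\nu n\eta-C\eta\ge c\min\{1,\eta\log(1/\varepsilon)\}.\qquad∎$$
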